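# Extended ν-Support Vector Machine as Conditional Value-at-Risk Minimization: A Proof by One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended ν-support vector classification (Eν-SVC) is known to minimize the conditional value-at-risk (CVaR) of the margin error. Takeda and Sugiyama derived this equivalence from the minimization formula of Rockafellar and Uryasev. However, that formula carries essentially all of the work, and its usual proofs pass through one-sided derivatives, quantile integrals or sorted samples. In this paper, we prove the equivalence from the definition of the CVaR alone. Cutting the distribution function at a fixed height splits the Eν-SVC objective into two terms, each of which is minimized at the value-at-risk by inspection. The argument covers every ν ∈ (0, 1], needs no separate treatment of ties, and also determines all optimal margins.

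## 1. Introduction

A soft-margin classifier balances the width of its margin against the training samples that violate it (Cortes & Vapnik, 1995). In ν-SVC (Schölkopf et al., 2000), the balance is set by a parameter ν that bounds the proportion of violations. Small values of ν may give only a trivial classifier (Chang & Lin, 2001). Perez-Cruz et al. (2003) removed this defect with a non-convex variant, Eν-SVC.

Gotoh and Takeda (2005) built a classifier on the *conditional value-at-risk* (CVaR) and related it to ν-SVC. The main theorem of Takeda and Sugiyama (2008, Theorem 1) identifies Eν-SVC with minimization of the CVaR of the margin error. Their justification of Eν-SVC by generalization bounds rests on this identification.

However, their proof is a change of variables in a formula quoted from Rockafellar and Uryasev (2002), so the reason for the equivalence lies outside the paper. Our aim is a proof that quotes nothing and is simpler than the existing routes through that formula. It applies the identity

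$$z=\min\{z,\beta\}+[z-\beta]^+,\qquad [z]^+:=\max\{z,0\},$$

to the *values* of the distribution function.

Section 2 recalls the two optimization problems and the earlier proofs. Section 3 states the theorem, compares the present argument with the closest known one, and draws two consequences. Section 4 concludes. Complete proofs are in the Appendix; that of the main theorem uses only the definitions in Sections 2.1 and 2.2.

## 2. Eν-SVC and CVaR Minimization

This section fixes the notation, following Takeda and Sugiyama (2008), and reviews earlier arguments.

### 2.1. Eν-SVC

Let $(\boldsymbol x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be arbitrary training samples. The Eν-SVC problem is

$$
\begin{aligned}
\min_{\boldsymbol w,b,\boldsymbol\xi,\rho}\quad &-\nu\rho+\frac1m\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad &y_i(\langle\boldsymbol w,\boldsymbol x_i\rangle+b)\ge\rho-\xi_i,\quad \xi_i\ge0,\quad\|\boldsymbol w\|^2=1.
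\end{aligned}\tag{1}
$$

### 2.2. CVaR of the Margin Error

For a pair $(\boldsymbol w,b)$ with $\boldsymbol w\ne\boldsymbol0$, the *margin errors* and their distribution function are

$$f_i:=-\frac{y_i(\langle\boldsymbol w,\boldsymbol x_i\rangle+b)}{\|\boldsymbol w\|},\qquad \Phi(t):=\frac{|\{i\mid f_i\le t\}|}{m}.$$

We usually suppress the dependence on $(\boldsymbol w,b)$. For $\beta\in(0,1)$, the *value-at-risk* (VaR) is $\alpha_\beta:=\min\{t\mid\Phi(t)\ge\beta\}$. For $\beta=0$ this minimum does not exist, and we put $\alpha_0:=\min_i f_i$. In either case,

$$\Phi(t)\le\beta\ \text{ for }t<\alpha_\beta,\qquad \Phi(t)\ge\beta\ \text{ for }t\ge\alpha_\beta.\tag{2}$$

The *β-tail distribution* and its mean, the CVaR, are

$$
\Phi_\beta(t):=\begin{cases}0&\text{for }t<\alpha_\beta,\\[2pt] \dfrac{\Phi(t)-\beta}{1-\beta}&\text{for }t\ge\alpha_\beta,\end{cases}
\qquad
\phi_\beta(\boldsymbol w,b):=\int t\,d\Phi_\beta(t).\tag{3}
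$$

In particular $\Phi_0=\Phi$, as it would be under the convention $\alpha_0=-\infty$. An integral against a step function is just the finite sum of the values of the integrand weighted by the jumps.

The minCVaR problem is

$$\min_{\boldsymbol w\ne\boldsymbol0,\ b}\ \phi_\beta(\boldsymbol w,b).\tag{4}$$

### 2.3. Existing Proofs

Problems (1) and (4) are linked by the formula of Rockafellar and Uryasev (2000; 2002):

$$\phi_\beta=\min_{\alpha\in\mathbb R}\left\{\alpha+\frac1{1-\beta}\int[t-\alpha]^+\,d\Phi(t)\right\}.\tag{5}$$

We do not assume (5), or any other result in this subsection.

#### 2.3.1. Locating the Minimizer First

Rockafellar and Uryasev (2002, Theorem 10) use convexity and compute both one-sided derivatives to locate the minimizers in (5). They then identify the minimum with the tail mean, accounting for the atom at the VaR.

Acerbi and Tasche (2002, Corollary 4.3) also proceed in two stages, quoting the minimizing property of quantiles for the first. So do Fissler et al. (2024, Theorem 5.3) in a more general setting. The latter write the tail distribution as $[\Phi-\beta]^+/(1-\beta)$, a form that we also use.

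#### 2.3.2. Rewriting the CVaR First

Other arguments start from the CVaR expressed as an integral of quantiles, or as an area bounded by the graph of $\Phi$ (see Dhaene et al., 2006; Embrechts & Wang, 2015). To apply them to (3), one first needs the quantile transform or the tail-integral formula for a mean.

For finite samples one can sort instead. When $(1-\beta)m$ is an integer $k$, formula (5) is the linear programming description of the sum of the $k$ largest numbers (Ogryczak & Tamir, 2003). Otherwise, a boundary index and a fractional weight are needed. Herdegen and Munari (2023) use these in their elementary proof of the dual representation of the CVaR.

Howlett and Piantadosi (2007) also give a direct proof of (5). We have seen only the abstract of that note, and so cannot compare its method with ours.

## 3. Direct Justification of the CVaR Interpretation

This section states the equivalence in full and explains what the present proof saves.

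### 3.1. Equivalence of the Two Problems

**Theorem 1** (Takeda & Sugiyama, 2008) *Let $\beta\in[0,1)$ and $\nu=1-\beta$. For every $(\boldsymbol w,b)$ with $\|\boldsymbol w\|=1$,*

$$\min_{\boldsymbol\xi,\rho}\left\{-\nu\rho+\frac1m\sum_{i=1}^m\xi_i\ \middle|\ (\boldsymbol w,b,\boldsymbol\xi,\rho)\text{ is feasible in (1)}\right\}=\nu\,\phi_\beta(\boldsymbol w,b),\tag{6}$$

*and the minimum is attained at $\rho=-\alpha_\beta$, $\xi_i=[f_i-\alpha_\beta]^+$.*

*Consequently, the infimum of (1) is $\nu$ times that of (4). A pair $(\boldsymbol w,b)$ with $\boldsymbol w\neq\boldsymbol 0$ solves (4) if and only if $(\boldsymbol w,b)/\|\boldsymbol w\|$, together with some $(\boldsymbol\xi,\rho)$, solves (1).*

Thus the two problems have the same optimal classifiers. The classes need not be balanced, the margin errors may coincide, and $\nu m$ need not be an integer. The convex and non-convex ranges of ν are treated together.

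The proof rests on one observation: removing the tail $\nu\Phi_\beta$ from $\Phi$ leaves $\min\{\Phi,\beta\}$, which is still non-decreasing. The tail has no mass below the VaR, and the remainder has none above it.

For example, take the margin errors $-2,-1,-1,2$ and $\beta=5/8$. The remainder has masses $1/4$ at $-2$ and $3/8$ at $-1$, while $\nu\Phi_\beta$ has masses $1/8$ at $-1$ and $1/4$ at $2$. The cut divides the tied samples correctly, and the proof never has to compute the shares.

### 3.2. Comparison with the Closest Argument

The shortest earlier argument known to us is the folklore quantile proof, which belongs to the family in Section 2.3.2. Starting from (3), it has four steps.

1. Introduce the whole quantile function $u\mapsto\alpha_u$ and show that $\alpha_u\le t$ if and only if $u\le\Phi(t)$.
2. Deduce that it carries the uniform distributions on $(0,1)$ and $(\beta,1)$ to $\Phi$ and $\Phi_\beta$, respectively.
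3. Change variables in the integrals of (3) and (5).
4. Compare the integrands, and check equality at the VaR.

The pointwise comparison in Step 4 is the core of our proof too, and we claim no credit for it. What we add is that it can be made on $\Phi$ itself, so that Steps 1–3 are replaced by the identity $z=\min\{z,\beta\}+[z-\beta]^+$. No second representation of the CVaR is needed.

In contrast to the proofs of Section 2.3.1, the minimizer and the minimum come from the same line, with no convexity, derivative or correction term for an atom.

### 3.3. Consequences of the Same Identity

The equality case of the proof gives the remaining variables of every solution.

**Corollary 2** *A pair $(\boldsymbol\xi,\rho)$ attains the minimum in (6) if and only if $\xi_i=[f_i+\rho]^+$ for all $i$ and*

$$\frac{|\{i\mid y_i(\langle\boldsymbol w,\boldsymbol x_i\rangle+b)<\rho\}|}{m}\ \le\ \nu\ \le\ \frac{|\{i\mid y_i(\langle\boldsymbol w,\boldsymbol x_i\rangle+b)\le\rho\}|}{m}.\tag{7}$$

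This is the familiar reading of ν as a fraction (Schölkopf et al., 2000), obtained here without Lagrange multipliers. At $\rho=-\alpha_\beta$, the left inequality is the counting bound that Takeda and Sugiyama (2008, Appendix C) state without proof.

The simplification does not depend on the sample being finite.

**Corollary 3** (Rockafellar & Uryasev, 2002) *Let $\beta\in(0,1)$, and let $\Phi$ be any distribution function with $\int[t]^+d\Phi(t)<\infty$. Define $\alpha_\beta$, $\Phi_\beta$ and $\phi_\beta$ as in Section 2.2. Then (5) holds, and its minimizers are exactly those $\alpha$ with $\Phi(\alpha-)\le\beta\le\Phi(\alpha)$, where $\Phi(\alpha-)$ is the left limit.*

## 4. Conclusions

We proved the equivalence of Eν-SVC and CVaR minimization for every $\nu\in(0,1]$ by cutting the distribution function at height $1-\nu$. The statements are known; the contribution is the proof, which reduces them to one identity between finite sums and a termwise comparison. The generalization bounds and optimization algorithms of Takeda and Sugiyama (2008) are separate results, which we have not revisited.

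## References

Acerbi, C., & Tasche, D. (2002). On the coherence of expected shortfall. *Journal of Banking & Finance*, *26*, 1487–1503.

Chang, C.-C., & Lin, C.-J. (2001). Training ν-support vector classifiers: Theory and algorithms. *Neural Computation*, *13*, 2119–2147.

Cortes, C., & Vapnik, V. (1995). Support-vector networks. *Machine Learning*, *20*, 273–297.

Dhaene, J., Vanduffel, S., Goovaerts, M. J., Kaas, R., Tang, Q., & Vyncke, D. (2006). Risk measures and comonotonicity: A review. *Stochastic Models*, *22*, 573–606.

Embrechts, P., & Wang, R. (2015). Seven proofs for the subadditivity of expected shortfall. *Dependence Modeling*, *3*, 126–140.

Fissler, T., Liu, F., Wang, R., & Wei, L. (2024). Elicitability and identifiability of tail risk measures. arXiv:2404.14136.

Gotoh, J., & Takeda, A. (2005). A linear classification model based on conditional geometric score. *Pacific Journal of Optimization*, *1*, 277–296.

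Herdegen, M., & Munari, C. (2023). An elementary proof of the dual representation of expected shortfall. *Mathematics and Financial Economics*. arXiv:2306.14506.

Howlett, P., & Piantadosi, J. (2007). A note on conditional value at risk (CVaR). *Optimization*, *56*, 629–632.

Ogryczak, W., & Tamir, A. (2003). Minimizing the sum of the k largest functions in linear time. *Information Processing Letters*, *85*, 117–122.

Perez-Cruz, F., Weston, J., Hermann, D. J. L., & Schölkopf, B. (2003). Extension of the ν-SVM range for classification. *Advances in Learning Theory: Methods, Models and Applications 190* (pp. 179–196). IOS Press.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, *2*, 21–42.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, *26*, 1443–1471.

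Schölkopf, B., Smola, A., Williamson, R., & Bartlett, P. (2000). New support vector algorithms. *Neural Computation*, *12*, 1207–1245.

Takeda, A., & Sugiyama, M. (2008). ν-support vector machine as conditional value-at-risk minimization. *Proceedings of the 25th International Conference on Machine Learning*.

## A. Proof of Theorem 1

Fix $(\boldsymbol w,b)$ with $\|\boldsymbol w\|=1$, and write $\alpha=-\rho$. The constraints of (1) say that $\xi_i\ge[f_i-\alpha]^+$. For a given $\alpha$, the unique best choice is therefore $\xi_i=[f_i-\alpha]^+$, and the objective becomes $\nu\alpha+\int[t-\alpha]^+d\Phi$.

By (2) and (3), $\nu\Phi_\beta=[\Phi-\beta]^+$. Hence

$$\Phi=\nu\Phi_\beta+\Psi,\qquad\text{where }\Psi:=\min\{\Phi,\beta\}\text{ is non-decreasing}.$$

Since $\Phi_\beta$ has total mass one and $\alpha+[t-\alpha]^+=\max\{t,\alpha\}$,

$$\nu\alpha+\int[t-\alpha]^+\,d\Phi\ =\ \nu\int\max\{t,\alpha\}\,d\Phi_\beta+\int[t-\alpha]^+\,d\Psi\ \ge\ \nu\phi_\beta+0.\tag{8}$$

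Equality holds at $\alpha=\alpha_\beta$. Indeed, $\Phi_\beta$ has no mass below $\alpha_\beta$ by (3), and $\Psi$ has no mass above $\alpha_\beta$ because it equals $\beta$ on $[\alpha_\beta,\infty)$ by (2). This proves (6).

Finally, positive scaling of $(\boldsymbol w,b)$ leaves every $f_i$, and hence $\phi_\beta$, unchanged. So (4) may be restricted to $\|\boldsymbol w\|=1$. Minimizing both sides of (6) over such pairs gives the claims on the infima and the solutions. ∎

## B. Proof of Corollary 2

The condition on $\boldsymbol\xi$ was obtained in Appendix A. Equality holds in (8) if and only if $\Phi_\beta$ has no mass on $(-\infty,\alpha)$ and $\Psi$ has none on $(\alpha,\infty)$. These masses are $[\Phi(\alpha-)-\beta]^+/\nu$ and $[\beta-\Phi(\alpha)]^+$, respectively. Both vanish exactly when

$$\Phi(\alpha-)\le\beta\le\Phi(\alpha).\tag{9}$$

Subtracting each term from one and putting $\alpha=-\rho$ gives (7). ∎

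## C. Proof of Corollary 3

Right-continuity of $\Phi$ ensures that $\alpha_\beta$ exists and satisfies (2). The functions $\nu\Phi_\beta$ and $\Psi$, with $\nu=1-\beta$, are non-decreasing and right-continuous. They therefore define non-negative measures whose sum is $d\Phi$. All integrals in (3) and (8) are finite, because $\int[t]^+d\Phi<\infty$ and $d\Phi_\beta$ is carried by $[\alpha_\beta,\infty)$. The derivations of (8) and (9) now apply unchanged, and division by $\nu$ gives (5). ∎
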